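\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\xin}{x_{\mathrm{init}}}
\newcommand{\rin}{\rho_{\mathrm{init}}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{PhaseMax for Fourier Phase Retrieval Without Masks: A Transition at Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limits of the PhaseMax relaxation are known exactly for Gaussian sensing vectors. We study it on the classical phase retrieval problem, where the data are the Fourier magnitudes of the signal itself. The outcome depends on the spatial dimension $d$. For $d\ge3$, PhaseMax reconstructs a random signal to any prescribed accuracy from an initial guess whose correlation with the signal is an arbitrarily small constant. The oversampling factor and the tolerated level of adversarial noise do not depend on the size of the signal, and a bounded number of FFTs suffices. For $d\le2$, a weak initial guess fails even when the magnitudes are known exactly at all frequencies. The positive result rests on a rigidity theorem for the zero lines of band-limited Gaussian fields.
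\end{abstract}

\section{Introduction}

Let $\xi\in\C^n$ be an unknown $d$-dimensional array, indexed by a known set $\mathcal S\subset\Z^d$ inside the box $(-N/2,N/2)^d$. For any such array $x$, write
\[
X(t)=\frac1{\sqrt n}\sum_{k\in\mathcal S}x_ke^{i\omega_k\cdot t},\qquad \omega_k=\frac{2\pi k}{N},
\]
for its Fourier transform, and let $P$ be the transform of $\xi$. We observe $|P|$ on the grid $L^{-1}\Z^d\cap[0,N)^d$, where the integer $L$ is the oversampling factor per axis. With $\av{\cdot}_L$ denoting the average over this grid, the data $y\ge0$ satisfy
\begin{equation}\label{eq:data}
\av{(y-|P|)^2}_L\le\delta^2 .
\end{equation}
Recovering $\xi$ from $y$ is the phase retrieval problem of diffraction imaging \cite{Fienup}. The PhaseMax method \cite{BR,GS} takes an initial guess $\xin$, called the anchor, and solves the convex program
\begin{equation}\label{eq:pm}
\begin{aligned}
\widehat x\in\ &\arg\max_x\ \re\,\xin^*x\\
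&\text{s.t.}\quad\av{(|X|-y)_+^2}_L\le\delta^2 .
\end{aligned}
\end{equation}
For $\delta=0$ the constraints are the usual ones, $|X(t)|\le y(t)$.

We measure the anchor by its cosine similarity $\rin=|\xin^*\xi|/(\|\xin\|\|\xi\|)$. The normalized mean squared error (NMSE) is the squared distance from $\widehat x$ to the nearest unimodular multiple of $\xi$ or of its twin $\widetilde\xi_k=\overline{\xi_{-k}}$, divided by $\|\xi\|^2$.

For $\alpha n$ real Gaussian sensing vectors with $\alpha>2$, Dhifallah and Lu \cite{DL} predicted that PhaseMax succeeds above the curve
\[
\rin^2=1-\frac{\pi/\alpha}{\tan(\pi/\alpha)} .
\]
This was proved in \cite{DTL}, and the complex Gaussian case was solved in \cite{SAH}. The curve tends to zero as $\alpha\to\infty$, so oversampling compensates for a poor anchor. We ask whether this remains true for the measurements \eqref{eq:data}, whose sensing vectors are deterministic and become nearly parallel as $L$ grows.

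Our main result is the following dichotomy. For a random signal and a noisy anchor, as $N\to\infty$,
\begin{equation}\label{eq:main}
\begin{cases}
\mathrm{NMSE}\to0, & d\ge3,\ \text{any fixed }\rin>0,\\
\mathrm{NMSE}\ge c>0, & d\le2,\ \rin\le\rho_0 .
\end{cases}
\end{equation}
The first line holds as soon as $L\to\infty$ and $\delta\to0$, however slowly. Any fixed accuracy is therefore reached with a constant $L$ and a constant noise level. The second line holds for every $L$, even without noise. Since fine grids can be filled in by interpolation, about $8n$ measured intensities suffice for a cubic array in three dimensions, whatever the fixed value of $\rin$.

The dimension enters through the zeros of $P$, where every exactly feasible $X$ must vanish. In the plane these zeros are isolated, and there are about $\pi n/6$ of them, which leaves a large feasible set. In space they form curves. We show that these curves force $X$ to agree locally with a combination of $P$ and $\overline P$, with an error that is uniform in $N$.

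Convex guarantees for Fourier data usually rely on a modified experiment. Random masks were analyzed in \cite{CLS}, and $O(\log n)$ of them are now known to suffice for PhaseLift \cite{HL,CJWX}. Other approaches add a designed reference \cite{Holo} or make the signal minimum phase \cite{HES}. For unmodified data, generic uniqueness holds when $d\ge2$ \cite{Hayes}, but the problem can be badly conditioned \cite{BEGM}. To our knowledge, no size-independent guarantee for a convex method was known in this setting.

The use of zero sets to determine multidimensional signals goes back to zero sheets \cite{LFB} and zero crossings \cite{Curtis}. Our proof adapts a classical device of complex geometry, the order-by-order expansion along a curve with positive normal bundle \cite{Griffiths,Hartshorne}. Here the curve is random and noncompact, and stationarity takes the place of compactness.

Section~\ref{sec:main} gives the assumptions and results, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

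\section{Main Results}\label{sec:main}

\subsection{Technical Assumptions}

\begin{enumerate}[label=(A.\arabic*)]
\item The support is $\mathcal S=\Z^d\cap N\operatorname{int}\Omega$, where $\Omega=-\Omega$ is a fixed convex body in $[-\frac12,\frac12]^d$.
\item The signal is $\xi_k=f(k/N)+u_k$. Here $f$ is a fixed Riemann integrable function. The $u_k$ are i.i.d., real or complex, with a fixed law satisfying $\E u_k=0$, $\E|u_k|^2=1$ and $\E|u_k|^4<\infty$.
\item The anchor is $\xin=\lambda\xi+v$ with $\lambda>0$ fixed. The pairs $(u_k,v_k)$ are independent across $k$, with $\E v_k=0$, $\E|v_k|^4\le B$ for a fixed $B$, and $\sum_k\E u_k\overline{v_k}=0$.
\end{enumerate}

Thus the signal is a macroscopic profile plus a random texture, and it may be nonnegative. Assumption (A.3) covers a copy of $\xi$ buried in independent noise of any fixed strength. When $f=0$, it also covers a known fragment: $\xin=\xi\mathbf 1_{\mathcal T}$ for any prescribed $\mathcal T\subset\mathcal S$ with $|\mathcal T|=\lambda n$. The noise in \eqref{eq:data} is arbitrary and may depend on everything else.

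\subsection{The Geometry of the Feasible Set}

Let $\av{\cdot}$ denote the average over $[0,N)^d$. We measure the infeasibility of $x$ by its \emph{defect}
\[
D(x)=\av{(|X|-|P|)_+^2}^{1/2}.
\]
Parseval's identity gives $\av{|X|^2}=\av{|X|^2}_L=\|x\|^2/n$, so $\|x\|\le\|\xi\|+\sqrt n\,D(x)$. It also shows that translating $X$ by a vector in $[0,1/L]^d$ changes it by at most $\pi d\|x\|/(L\sqrt n)$ in root mean square on the grid. Averaging over such translations yields
\begin{equation}\label{eq:grid}
D(x)\le\av{(|X|-y)_+^2}_L^{1/2}+\delta+\frac{\pi d}{L}\,\frac{\|x\|+\|\xi\|}{\sqrt n}.
\end{equation}
A feasible point of \eqref{eq:pm} has $\|x\|\le\|\xi\|+2\delta\sqrt n$. Its defect is therefore small when $L$ is large and $\delta$ is small.

Near a typical frequency, $P$ resembles a speckle field. Put $Q=2\pi\Omega$ and $h(s)=\max_{\omega\in Q}\omega\cdot s$. Let $F$ be the centered, circular complex Gaussian entire function on $\C^d$ with
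\[
\E F(z)\overline{F(z')}=\frac1{|Q|}\int_Qe^{i\omega\cdot(z-\overline{z'})}\,d\omega .
\]
Set $F^*(z)=\overline{F(\bar z)}$. We call a random object \emph{stationary} if its law is invariant under translations by $\R^d$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $d\ge3$, and let $H$ be a random entire function such that $(F,H)$ is stationary and $\E|H(t+is)|^2\le Ce^{2h(s)}$ for all $t,s\in\R^d$. Suppose that $H$ vanishes at every real zero of $F$. Then, almost surely,
\[
H=aF+bF^*
\]
for some random constants $a,b\in\C$. If $|H|\le|F|$ on $\R^d$, then $|a|+|b|\le1$.
\end{theorem}

The dependence of $H$ on $F$ is unrestricted. This lets us apply the theorem to limits of arbitrary feasible points.

\begin{theorem}[Local structure]\label{thm:local}
Assume (A.1), (A.2) and $d\ge3$. For all $R\ge1$ and $\epsilon>0$ there is $\gamma>0$ such that the following holds with probability tending to one. For every $x$ with $D(x)\le\gamma$, and for all $\theta\in[0,N)^d$ outside a set of relative measure $\epsilon$,
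\begin{equation}\label{eq:local}
\min_{|a|+|b|\le1}\ \sup_{\theta+[0,R]^d}\big|X-aP-b\overline P\big|\le\epsilon .
\end{equation}
\end{theorem}

The coefficients must be allowed to vary with $\theta$. For example, let $f=0$, multiply $P$ by $e^{i\cos(2\pi t_1/N)}$, and truncate the resulting array to $\mathcal S$. This changes the magnitudes by $o(1)$ in root mean square, but changes the signal by a constant fraction of its norm. At a fixed noise level, some side information such as an anchor is therefore necessary for any method.

\subsection{Asymptotic Performance}

On each window, Theorem~\ref{thm:local} leaves only two free parameters. A weak anchor determines them once the window is large.

\begin{theorem}[Recovery for $d\ge3$]\label{thm:main}
Assume (A.1)--(A.3) and $d\ge3$. For every $\epsilon>0$ there are $L_0,N_0$ and $\delta_0>0$ such that, for $N\ge N_0$, the following holds with probability at least $1-\epsilon$. For all $L\ge L_0$, all $\delta\le\delta_0$ and all $y$ obeying \eqref{eq:data}, every solution of \eqref{eq:pm} satisfies
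\[
\|\widehat x-\xi\|^2\le\epsilon\|\xi\|^2 .
\]
In particular, the NMSE tends to zero in probability whenever $N\to\infty$, $L\to\infty$ and $\delta\to0$.
\end{theorem}

The fine grid need not be measured. The intensity $|P|^2$ is a trigonometric polynomial of degree less than $N$ in each variable. Suppose it is measured on the grid $L=2$ with root mean square error at most $\delta^2$, and let $I$ be the real least-squares fit of that degree. By Parseval's identity, $I$ has error at most $\delta^2$ on every finer grid. Since $(\sqrt{I_+}-|P|)^2\le|I-|P|^2|$, the values $y=\sqrt{I_+}$ satisfy \eqref{eq:data} for every $L\ge2$. So $(2N)^d$ intensities suffice for every $\lambda$ and $\epsilon$.

The program also need not be solved accurately. Let $A$ map $x$ to the grid values of $X$, and let $A^\dagger$ be its pseudoinverse. Let $\Pi$ clip the modulus of the entry at $t$ to $y(t)$ and keep its phase. Starting from $x^0=0$, iterate
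\begin{equation}\label{eq:iter}
x^{j+1}=A^\dagger\,\Pi(Ax^j)+\eta\,\xin .
\end{equation}
This is error reduction \cite{Fienup}, with clipping in place of the modulus projection and a small drift along the anchor.

\begin{corollary}\label{cor:fast}
Theorem~\ref{thm:main} holds with $x^T$ in place of $\widehat x$, for suitable $\eta>0$ and $T$ that do not depend on $N$. With $L=L_0$, the running time is $O(n\log n)$.
\end{corollary}

The restriction on the dimension cannot be removed.

\begin{theorem}[Failure for $d\le2$]\label{thm:fail}
Let $d\in\{1,2\}$ and $\Omega=[-\frac12,\frac12]^d$. Let $\xin=\rho\xi+\sqrt{1-\rho^2}\,\zeta$, where $\xi$ and $\zeta$ are independent standard complex Gaussian vectors, and let $y=|P|$. There are absolute constants $\rho_0,c>0$ such that, for $0\le\rho\le\rho_0$, with probability tending to one, every solution of \eqref{eq:pm} has $\mathrm{NMSE}\ge c$. This holds for all $L$ and $\delta$, and also when $|X|\le|P|$ is imposed on all of $\R^d$.
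\end{theorem}

In this model $\rin\to\rho$, so Theorems~\ref{thm:main} and~\ref{thm:fail} give \eqref{eq:main}.

\section{Conclusion}\label{sec:concl}

In three or more dimensions, ordinary Fourier magnitudes make the PhaseMax feasible set thin enough that a weak anchor selects the signal. In one and two dimensions they do not.

The analysis has three limitations. First, $L_0$ and $\delta_0$ come from a compactness argument, so we have no rate, and we do not prove exact recovery at a fixed $L$. Second, the support must be known, convex and symmetric. Third, Theorem~\ref{thm:fail} concerns weak anchors only. We do not know whether some $\rho<1$ gives vanishing error in the plane.

\appendix[Technical Details]

Below, $C$ and $c$ are positive constants independent of $N$. We use two standard facts about smooth Gaussian maps $\Phi$ from an open subset of $\R^p$ to $\R^q$ whose values are nondegenerate \cite[Ch.~6]{AW}.
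\begin{itemize}
\item \emph{Bulinskaya's lemma.} If $q>p$, then $\Phi$ almost surely has no zero.
\item \emph{The Kac--Rice formula.} If $q\le p$ and the zeros are almost surely regular, then for a nonnegative weight $g$ depending on $z$ and $\nabla\Phi(z)$,
\[
\E\int_{\Phi=0}g=\int\E\big[gJ\mid\Phi(z)=0\big]\,p_{\Phi(z)}(0)\,dz .
\]
Here $J=\det(\nabla\Phi\nabla\Phi^T)^{1/2}$, and $p_{\Phi(z)}$ is the density of $\Phi(z)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Write $z=t+is$ and
\[
\varphi(s)=\log\E|F(z)|^2=\log\frac1{|Q|}\int_Qe^{-2\omega\cdot s}\,d\omega .
\]
This function is even and has bounded gradient. Its Hessian is four times the covariance of the law on $Q$ with density proportional to $e^{-2\omega\cdot s}$. Moreover,
\begin{equation}\label{eq:phi}
\begin{gathered}
2h(s)-d\log(2+|s|)-C\le\varphi(s)\le2h(s),\\
\nabla^2\varphi(s)\succeq c\,(2+|s|)^{-2d}I .
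\end{gathered}
\end{equation}
For the lower bound on $\varphi$, integrate over a copy of $Q$ shrunk by the factor $(2+|s|)^{-1}$ towards a minimizer of $\omega\cdot s$. It follows that the tilted density is at most $C(2+|s|)^d$. A slab of width $c(2+|s|)^{-d}$ then has mass at most $1/2$, which gives the Hessian bound.

\emph{Step 1: Reduction to three variables.}
Consider the three-dimensional coordinate slices through rational points of $\R^d$. It suffices to prove $H=aF+bF^*$ on each slice. Indeed, $F$ and $\overline F$ are almost surely linearly independent on every rational coordinate line, so two slices sharing such a line have the same $(a,b)$. Any two slices are joined by a chain of slices sharing lines, and the union of the slices is dense.

From now on $z\in\C^3$, and all functions are restricted to one slice. The bounds \eqref{eq:phi} remain valid.

\emph{Step 2: The complex zero curve.}
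Let $\Phi=(F,F^*)$ and $\mathcal C=\{z\in\C^3:\Phi(z)=0\}$. We claim that $\nabla\Phi$ has rank two on $\mathcal C$ almost surely. At a zero where this fails, one of the two gradients is a multiple of the other.

For $z\notin\R^3$, the vector $(F,F^*,\nabla F,\nabla F^*)(z)$ is nondegenerate, because the functions $e^{i\omega\cdot z}$, $e^{i\omega\cdot\bar z}$ and their products with $\omega_1,\omega_2,\omega_3$ are linearly independent on $Q$. Apply Bulinskaya's lemma to
\[
(z,\tau)\mapsto(F,\,F^*,\,\nabla F^*-\tau\nabla F),\qquad\tau\in\C,
\]
which maps real dimension $8$ to real dimension $10$. Do the same with $F$ and $F^*$ exchanged. For real $z$, repeat the argument with $\re F$, $\operatorname{Im}F$ and real $\tau$. The dimensions are then $4$ and $5$. This proves the claim, so $\mathcal C$ is a smooth closed complex curve.

Let $\Gamma$ be the union of the connected components of $\mathcal C$ that meet $\R^3$. It is a measurable function of $F$, since it is the increasing union of the corresponding sets defined within balls. The real zero set has positive expected length by the Kac--Rice formula. Also $F$ is ergodic, since its spectral measure has no atoms. Hence $\Gamma\ne\emptyset$ almost surely.

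Near a real point, the real zeros form an arc in $\mathcal C$, and $H$ vanishes on this arc. By the identity theorem, $H=0$ on $\Gamma$.

\emph{Step 3: An area estimate.}
For the holomorphic map $\Phi$, the Jacobian $J$ is the sum of the squared moduli of the $2\times2$ minors of $\nabla\Phi$. Let $\ell_1,\ell_2,\ell_3$ be the eigenvalues of $\nabla^2\varphi(s)$, and put
\begin{align*}
\sigma(s)&=\ell_1\ell_2+\ell_1\ell_3+\ell_2\ell_3,\\
g(z)&=1+\log^+\big(e^{2\varphi}\sigma/J\big).
\end{align*}
Let $B_R\subset\C^3$ be the ball of radius $R\ge2$ about the origin, and let $dA$ denote area. We claim that
\begin{equation}\label{eq:area}
\E\int_{\mathcal C\cap B_R}g\,dA\le CR^4 .
\end{equation}

The real points have zero area, so we may take $s\ne0$. The circular Gaussian pair $(F(z),F(\bar z))$ has variances $e^{\varphi}$ and covariance $1$. Thus
\[
p_{\Phi(z)}(0)=\pi^{-2}(e^{2\varphi}-1)^{-1}.
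\]
Given $F(z)$, the derivative of $F$ along the $j$th eigenvector of $\nabla^2\varphi(s)$ has variance $e^\varphi\ell_j/4$. The same holds for $F^*$, and further conditioning only lowers these variances. Computing the minors in the eigenbasis and using Cauchy--Schwarz, we get $\E[J\mid\Phi(z)=0]\le Ce^{2\varphi}\sigma$.

Since $gJ\le J+e^{2\varphi}\sigma$ and $\varphi\ge c\min(|s|^2,1)$, the Kac--Rice formula bounds the left side of \eqref{eq:area} by
\[
CR^3\int_{|s|\le R}\sigma(s)\,(1+|s|^{-2})\,ds .
\]
The term with $|s|^{-2}$ contributes $O(R)$ to the integral, because $\sigma$ is bounded and $s\in\R^3$. For the other term,
\[
\int_{|s|\le R}\sigma\,ds\le R\int_{|s|\le R}\det\big(\nabla^2\varphi+I/R\big)\,ds\le CR,
\]
because $s\mapsto\nabla\varphi(s)+s/R$ is injective and maps the ball into a fixed bounded set. This proves \eqref{eq:area}.

\emph{Step 4: Expansion along the curve.}
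Near a point of $\Gamma$, the functions $F$ and $F^*$ are two of three local coordinates. As $H=0$ on $\Gamma$, there are unique holomorphic functions $a,b$ on $\Gamma$ with
\[
\nabla H=a\nabla F+b\nabla F^*\quad\text{on }\Gamma .
\]
Put $c^{(1)}=(a,b)$. For $k\ge2$, consider the following statement.

\smallskip\noindent
$(S_k)$: On each component of $\Gamma$, the functions $a,b$ are constant, and all derivatives of $G=H-aF-bF^*$ of order less than $k$ vanish.
\smallskip

If $(S_k)$ holds, then Taylor expansion in the local coordinates gives, at $z\in\Gamma$ and for $e\in\C^3$,
\begin{equation}\label{eq:taylor}
\frac{\partial_e^kG}{k!}=\sum_{j=0}^kc^{(k)}_j(z)\,(\partial_eF)^j(\partial_eF^*)^{k-j}.
\end{equation}
This identity defines a holomorphic map $c^{(k)}:\Gamma\to\C^{k+1}$ that does not depend on the coordinates. Whenever $c^{(k)}$ is defined, set
\[
\psi_k=\log\big(1+e^{(k-1)\varphi}|c^{(k)}|^2\big).
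\]

The function $\psi_k$ is smooth and subharmonic on $\Gamma$. For $k=1$, its Laplacian is positive wherever the derivative of $(a,b)$ is nonzero. For $k\ge2$, its Laplacian is positive wherever $c^{(k)}\ne0$. Indeed, $(k-1)\varphi+\log|c^{(k)}|^2$ is strictly subharmonic there, and $r\mapsto\log(1+e^r)$ is convex and strictly increasing. Consequently,
\begin{equation}\label{eq:induct}
\Delta\psi_k\equiv0\quad\Longrightarrow\quad(S_{k+1}).
\end{equation}

We next bound $\psi_k$. Below, $K$ denotes an almost surely finite random constant. It may depend on $k$, as may $C$, but neither depends on $R$. The integral over $\C^3$ of
\[
(|F|^2+|F^*|^2+|H|^2)\,e^{-2h(s)}(1+|z|)^{-7}
\]
has finite expectation. Cauchy's estimates and \eqref{eq:phi} therefore bound all derivatives of $F,F^*,H$ of order at most $k$ by $KR^Ce^{\varphi/2}$ on $B_R$.

The smaller singular value of $\nabla\Phi$ is $\sqrt J/\|\nabla\Phi\|$. On $\mathcal C\cap B_R$ we have $J\ge cR^{-C}e^{2\varphi-g}$. So $\nabla\Phi$ has a right inverse of norm at most $KR^Ce^{g/2}e^{-\varphi/2}$. This first gives $|a|+|b|\le KR^Ce^{g/2}$. Next, in \eqref{eq:taylor}, let $e$ range over the image of the unit polydisc under the right inverse. We obtain
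\[
|c^{(k)}|\le K(Re^{g})^{C}\,e^{-(k-1)\varphi/2}.
\]
The exponential factor cancels the weight in $\psi_k$, and hence
\begin{equation}\label{eq:psi}
0\le\psi_k\le Kg\log R\quad\text{on }\Gamma\cap B_R .
\end{equation}

\emph{Step 5: A Liouville argument.}
Suppose that $k=1$ or that $(S_k)$ holds almost surely. Let $\mu$ be the nonnegative measure $\Delta\psi_k\,dA$ on $\Gamma$. It is stationary, because its construction commutes with real translations.

Fix a smooth $\chi\ge0$ that equals $1$ on the unit ball and is supported in $B_2$, and put $\chi_R(z)=\chi(z/R)$. On a complex curve, the Laplacian of $\chi_R$ is the trace of its Hessian on the tangent plane, so it is $O(R^{-2})$. Green's identity and \eqref{eq:psi} give
\[
\mu(B_R)\le\int_\Gamma\psi_k\,\Delta\chi_R\,dA\le\frac{K\log R}{R^2}\int_{\mathcal C\cap B_{2R}}g\,dA .
\]
By \eqref{eq:area}, $\mu(B_R)/R^3\to0$ in probability.

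Fix $r>0$. For $j\in\Z^3$, let $Y_j$ be the minimum of $1$ and the $\mu$-measure of $\{t\in j+[0,1)^3,\ |s|\le r\}$. The $Y_j$ are bounded and identically distributed, and their average over $|j|\le R/2$ tends to zero in probability. Thus $\E Y_0=0$. As $r$ is arbitrary, $\mu=0$ almost surely.

By \eqref{eq:induct} and induction, $(S_k)$ holds almost surely for every $k$. Choose any component of $\Gamma$. The entire function $H-aF-bF^*$ vanishes to infinite order on it, and is therefore zero.

Finally, $F$ takes every argument near a regular real zero. So $|aF+b\overline F|\le|F|$ forces $|a|+|b|\le1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:local}}

Let $\mathcal E$ be the Polish space of entire functions on $\C^d$, with locally uniform convergence. Parseval's identity gives
\begin{equation}\label{eq:growth}
\av{|X(\cdot+is)|^2}\le e^{2h(s)}\|x\|^2/n .
\end{equation}
Let $\theta$ be uniform on $[0,N)^d$. By \eqref{eq:growth} and the sub-mean value inequality, the laws of $X(\theta+\cdot)$ are tight in $\mathcal E$ when $\|x\|^2/n$ is bounded. Let $\nu_N$ be the law of $P(\theta+\cdot)$ given $\xi$, and let $\nu$ be the law of $F$. The next lemma is a version of the Salem--Zygmund theorem \cite{SZ}.

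\begin{lemma}\label{lem:clt}
Under (A.1) and (A.2), in any dimension, $\nu_N\to\nu$ weakly in probability.
\end{lemma}

\begin{proof}
Let $\theta'$ be an independent copy of $\theta$. We show that $(P(\theta+\cdot),P(\theta'+\cdot))$, with $\xi$ also random, converges in law to two independent copies of $F$. The integral of any bounded continuous function against $\nu_N$ then has the right limiting mean and vanishing variance, which proves the lemma.

Tightness follows from \eqref{eq:growth}. It remains to treat finitely many real points, since real values determine an entire function.

Write $P=P_f+P_u$, according to (A.2). The indicator of a lattice box has a transform bounded by $n^{-1/2}\prod_j|\sin(\pi t_j/N)|^{-1}$, which tends to zero in probability at $t=\theta$. Approximate $f$ in mean square by step functions supported inside $\Omega$. By Parseval's identity, $P_f(\theta)\to0$ in probability.

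Given $\theta$ and $\theta'$, the values of $P_u$ satisfy Lindeberg's condition. The covariances within each of the two windows are Riemann sums for those of $F$. All pseudo-covariances, and all covariances between the windows, are bounded multiples of $n^{-1}\sum_ke^{i\omega_k\cdot(\tau+t)}$. Here $t$ is fixed and $\tau$ is one of $2\theta$, $2\theta'$, $\theta\pm\theta'$. These sums have mean square $1/n$. The central limit theorem completes the proof.
\end{proof}

By the law of large numbers, $\|\xi\|^2/n$ converges in probability to a constant $\kappa\ge1$. It therefore suffices to find $\gamma>0$ such that the conclusion of Theorem~\ref{thm:local} holds deterministically whenever
\begin{itemize}
\item $\|\xi\|^2\le2\kappa n$,
\item $\nu_N$ is within Prokhorov distance $\gamma$ of $\nu$, and
\item $D(x)\le\gamma$.
\end{itemize}

If there is no such $\gamma$, take counterexamples $(N,\xi,x)$ with $\gamma\to0$. The pairs $(P(\theta+\cdot),X(\theta+\cdot))$ are stationary and tight. Along a subsequence they converge in law to a stationary pair $(F,H)$.

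By Fatou's lemma and \eqref{eq:growth}, $H$ satisfies the growth condition of Theorem~\ref{thm:rigid}. Fatou's lemma also gives $\E(|H(0)|-|F(0)|)_+^2=0$. Stationarity and continuity then imply $|H|\le|F|$ on $\R^d$. By Theorem~\ref{thm:rigid}, $H=aF+bF^*$ with $|a|+|b|\le1$.

The left side of \eqref{eq:local} is a continuous function of the pair, and it vanishes at $(F,H)$. So the relative measure of the set of $\theta$ violating \eqref{eq:local} tends to zero. This is a contradiction. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:fast}}

Both follow from a statement about approximate solutions.

\begin{lemma}\label{lem:approx}
Assume (A.1)--(A.3) and $d\ge3$. For every $\epsilon>0$ there is $\gamma>0$ such that, for large $N$, with probability at least $1-\epsilon/2$, every $x$ with
\[
D(x)\le\gamma\quad\text{and}\quad\re\,\xin^*(x-\xi)\ge-\gamma n
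\]
satisfies $\|x-\xi\|^2\le\epsilon\|\xi\|^2$.
\end{lemma}

\begin{proof}
We work on the event $\kappa n/2\le\|\xi\|^2\le2\kappa n$, whose probability tends to one, and take $\gamma\le1$. Let
\[
w=\sup_{D(x)\le\gamma}|v^*x|/n .
\]
We have $2\re\,\xi^*(x-\xi)=\|x\|^2-\|\xi\|^2-\|x-\xi\|^2$ and $\|x\|^2-\|\xi\|^2\le C\gamma n$. Since $D(\xi)=0$, the hypotheses on $x$ give
\begin{equation}\label{eq:err}
\|x-\xi\|^2/n\le C\gamma+(2\gamma+4w)/\lambda .
\end{equation}
It remains to show that $w$ is small.

Let $V$ be the transform of $v$. Fix $R$, and let $[\,\cdot\,]_\theta$ denote the average over $\theta+[0,R]^d$. Then $v^*x/n$ is the average over $\theta$ of $[X\overline V]_\theta$. Take $\gamma$ small enough for Theorem~\ref{thm:local} to apply with tolerance $\epsilon'\le1$. Use \eqref{eq:local} on the good windows and H\"older's inequality on the others. With probability tending to one,
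\begin{equation}\label{eq:w}
w\le\Delta_R+C(\epsilon')^{1/4}\av{|V|^4}^{1/4},
\end{equation}
where $\Delta_R$ is the average over $\theta$ of $|[P\overline V]_\theta|+|[PV]_\theta|$.

Assumption (A.3) gives $\E\av{|V|^4}\le C$. We claim that
\begin{equation}\label{eq:Delta}
\E\Delta_R\le CR^{-d/2}\qquad(N\ge R).
\end{equation}
By Bessel's inequality, any function $G$ satisfies
\begin{equation}\label{eq:bessel}
\sum_{l\in\mathcal S}\big|[Ge^{\pm i\omega_l\cdot t}]_\theta\big|^2\le(N/R)^d\,[|G|^2]_\theta .
\end{equation}
Recall that $n\ge cN^d$. Taking $G=P_f$ shows that $[P_f\overline V]_\theta$ and $[P_fV]_\theta$ have second moments at most $CR^{-d}[|P_f|^2]_\theta$. The average of this bound over $\theta$ is $O(R^{-d})$.

Next,
\[
[P_u\overline V]_\theta=\frac1n\sum_{k,l}u_k\overline{v_l}\,\big[e^{i(\omega_k-\omega_l)\cdot t}\big]_\theta .
\]
This has mean zero by (A.3). The terms indexed by $(k,l)$ and $(k',l')$ are uncorrelated unless $\{k,l\}=\{k',l'\}$. By \eqref{eq:bessel}, the variance is therefore at most $CR^{-d}$.

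The same variance bound holds for $[P_uV]_\theta$. Its mean is the window average of $n^{-1}\sum_k\E(u_kv_k)e^{2i\omega_k\cdot t}$, whose mean square over $[0,N)^d$ is $O(1/n)$. This proves \eqref{eq:Delta}.

Now choose $R$ large, then $\epsilon'$ small, and then $\gamma$ small. The lemma follows from \eqref{eq:err}--\eqref{eq:Delta} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:data}, $\xi$ is feasible. Hence $\re\,\xin^*(\widehat x-\xi)\ge0$. By \eqref{eq:grid}, $D(\widehat x)\le2\delta+C/L$ when $\delta\le1$ and $\|\xi\|^2\le2\kappa n$. Apply Lemma~\ref{lem:approx}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Let $E(x)=\av{(|X|-y)_+^2}_L^{1/2}$ and
\[
\Psi(x)=\frac\eta n\re\,\xin^*x-\frac12E(x)^2 .
\]
For the norm $\|\cdot\|/\sqrt n$, the function $\Psi$ is concave with a $1$-Lipschitz gradient, and \eqref{eq:iter} is gradient ascent with unit step. Thus $\Psi(x^j)$ is nondecreasing, and
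\[
\Psi(\xi)-\Psi(x^{j+1})\le\frac{\|x^j-\xi\|^2-\|x^{j+1}-\xi\|^2}{2n}.
\]
Summing gives $\Psi(x^T)\ge\Psi(\xi)-\|\xi\|^2/(2nT)$.

With probability tending to one, $\|\xi\|$ and $\|\xin\|$ are at most $C\sqrt n$. Take $\delta\le\eta\le1$ and $T=\lceil\eta^{-2}\rceil$. Since $E(\xi)\le\delta$,
\[
\frac\eta n\re\,\xin^*(x^T-\xi)\ge\frac12E(x^T)^2-C\eta^2 .
\]
In particular, $\re\,\xin^*(x^T-\xi)\ge-C\eta n$. Also $\|x^T\|/\sqrt n\le C+E(x^T)$, so the same inequality gives $E(x^T)\le C\sqrt\eta$. By \eqref{eq:grid}, $D(x^T)\le C(\sqrt\eta+1/L)$. Lemma~\ref{lem:approx} applies once $\eta$ is small and $L$ is large. Each iteration costs two FFTs of size $(LN)^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

The set $\mathcal K=\{x:|X|\le|P|\text{ on }\R^d\}$ is feasible for all $L$ and $\delta$. We show that its Gaussian width is of order $n$. The volume estimate uses \v Sid\'ak's lemma in the manner of Gluskin \cite{Gluskin}.

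\emph{Step 1: Counting zeros.}
Let $Z$ be the zero set of $P$ in $[0,N)^d$. Almost surely, it is empty for $d=1$ and consists of finitely many regular points for $d=2$. Put $q=|P|$ for $d=1$. For $d=2$, put $q=|P|+|\det\nabla P|$, where $\nabla P$ is the real $2\times2$ Jacobian matrix.

At each point, $P$ and its first partial derivatives are independent circular Gaussians. The derivatives have variance $\beta_N\to\pi^2/3$. For $d=2$, the Kac--Rice formula gives
\[
\E|Z|/N^2=\beta_N/(2\pi)\to\pi/6 .
\]
The determinant of a $2\times2$ Gaussian matrix has a bounded density. So in both dimensions $\Pr(q(t)\le r)\le Cr^{d+1}$, and $\E\,q(t)^{-d-1/2}$ converges to its finite value for $F$.

Suppose that $\phi\ge0$ is lower semicontinuous on $\mathcal E$ and that $\E\int\phi\,d\nu_N\to\int\phi\,d\nu<\infty$. Then $\int\phi\,d\nu_N\to\int\phi\,d\nu$ in probability. Indeed, Lemma~\ref{lem:clt} gives the lower bound, and convergence of the means gives the upper bound.

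Apply this to the number of regular zeros in the open unit square, and to $q(0)^{-d-1/2}$. With probability tending to one,
\begin{equation}\label{eq:typ}
|Z|\le0.6\,n,\quad\av{q^{-d-1/2}}\le C,\quad\|\xi\|^2\le2n .
\end{equation}
Fix such a $\xi$. The subspace $\mathcal W=\{x:X=0\text{ on }Z\}$ has complex dimension $p\ge0.4\,n$.

\emph{Step 2: Local division by $P$.}
For each $\theta$, let $U_\theta=\theta+[-1,2]^d$ and define
\begin{gather*}
M=1+\|P\|_{C^2(U_\theta)},\qquad I=\int_{U_\theta}q^{-d-1/2},\\
r=\min\Big\{1,\ \min_{\theta+[0,1]^d}q\Big\}.
\end{gather*}
The function $q$ is $CM^2$-Lipschitz on $U_\theta$. If $r<1$, then $q\le2r$ on a ball of radius $cr/M^2$. In all cases, therefore,
\[
r^{-1/2}\le C(1+M^{2d}I).
\]

Put $\Lambda(\theta)=CM^3/r^2$, with $C$ large. For $x\in\mathcal W$ and $t\in\theta+[0,1]^d$, we claim that
\begin{equation}\label{eq:div}
|X(t)|\le\Lambda(\theta)\,|P(t)|\,\|X\|_{C^1(U_\theta)} .
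\end{equation}
This is clear if $|P(t)|\ge1/\Lambda(\theta)$, which is always the case for $d=1$. Otherwise $|\det\nabla P(t)|\ge r/2$, so the smallest singular value of $\nabla P(t)$ is at least $cr/M$. The Newton--Kantorovich theorem then gives a zero of $P$ within distance $C'M|P(t)|/r\le1$ of $t$, with $C'$ absolute. Since $X$ vanishes there, \eqref{eq:div} follows.

The bound on $r$ gives $\log^3\Lambda\le C(M^2+I)$. By Sobolev's inequality, Parseval's identity and \eqref{eq:typ}, the average of $M^2+I$ over $\theta$ is bounded. Hence some translate of the unit grid has corners $\theta_1,\dots,\theta_{N^d}$ with
\begin{equation}\label{eq:sumlog}
\sum_j\log^3\Lambda(\theta_j)\le Cn .
\end{equation}

\emph{Step 3: Volume.}
Let $x$ be a standard complex Gaussian vector in $\mathcal W$. For each multi-index $\mathbf m$, the variable $\partial^{\mathbf m}X(\theta_j)$ is centered Gaussian with variance at most $\pi^{2|\mathbf m|}$. Put $\tau_j=c/\Lambda(\theta_j)$, with $c$ small. Suppose that, for all $j$ and $\mathbf m$, the real and imaginary parts of $\partial^{\mathbf m}X(\theta_j)$ are at most $\tau_j(2\pi)^{|\mathbf m|}$ in absolute value. Taylor's series then gives $\|X\|_{C^1(U_{\theta_j})}\le1/\Lambda(\theta_j)$. By \eqref{eq:div}, $x\in\mathcal K$.

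\v Sid\'ak's lemma \cite{Sidak} states that, under a centered Gaussian law, an intersection of symmetric slabs has probability at least the product of their probabilities. With $G$ a standard real normal variable, it gives
\begin{align*}
\Pr(x\in\mathcal K)&\ge\prod_j\prod_{\mathbf m}\Pr\big(|G|\le\tau_j2^{|\mathbf m|}\big)^2\\
&\ge\prod_je^{-C\log^3(1/\tau_j)}\ge e^{-Cn}.
\end{align*}
For the second inequality, note that there are $O(\log^d(1/\tau_j))$ indices with $\tau_j2^{|\mathbf m|}\le1$, each giving a factor at least $c\tau_j^2$. The remaining factors approach $1$ doubly exponentially in $|\mathbf m|$. The last inequality is \eqref{eq:sumlog}.

The Gaussian density on $\mathcal W$ is at most $\pi^{-p}$, so $\mathcal K\cap\mathcal W$ has volume at least $\pi^pe^{-Cn}$. A ball of radius $\varrho$ in $\mathcal W$ has volume $\pi^p\varrho^{2p}/p!$. Since $p\ge0.4\,n$, the volume of $\mathcal K\cap\mathcal W$ is at least that of a ball of radius $c\sqrt n$.

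\emph{Step 4: Conclusion.}
By Urysohn's inequality, a ball has the least mean width among convex bodies of a given volume. Therefore
\[
\E_\zeta\max_{x\in\mathcal K}\re\,\zeta^*x\ge c_1n
\]
for an absolute constant $c_1>0$. The maximum is a $\|\xi\|$-Lipschitz function of $\zeta$, so it exceeds $c_1n/2$ with probability tending to one. Every $x\in\mathcal K$ has $\|x\|\le\|\xi\|$. For $\rho\le\rho_0$ with $\rho_0$ small, it follows that
\[
\re\,\xin^*\widehat x\ge\sqrt{1-\rho^2}\,c_1n/2-2\rho n\ge c_1n/4 .
\]

On the other hand, $\xin^*\xi/n\to\rho$, $\xin^*\widetilde\xi/n\to0$ and $\|\xin\|^2/n\to1$ in probability. Take $\rho_0\le c_1/16$. Then every unimodular multiple $\xi'$ of $\xi$ or $\widetilde\xi$ satisfies $\re\,\xin^*(\widehat x-\xi')\ge c_1n/8$. By Cauchy--Schwarz, $\|\widehat x-\xi'\|\ge c\sqrt n$. \hfill$\square$

\end{document}
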